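\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cc}{\boxtimes}
\newcommand{\E}{\mathbb E}
\newcommand{\perfect}{\boldsymbol{\Delta}_\infty}
\newcommand{\win}{e_W^{\mathrm{win}}}
\newcommand{\mb}{\bar\mu}
\newcommand{\dd}{\mathrm d}
\title{Spatially Coupled MacKay--Neal Codes\\on Symmetric Markov Noise:\\A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kasai's theorem on spatially coupled $(\ell,3,3)$ MacKay--Neal codes over additive symmetric Markov noise with switching probability $0<p<1/2$. If $\ell\geq4$ is an integer and $3/\ell<1-h_2(p)$, then suitable codes, which may depend on $p$, have actual rate tending to $3/\ell$ and vanishing average information-bit error under matched window BCJR and sum-product decoding. The original proof imports a computer-assisted positivity theorem for memoryless channels and controls second derivatives of an infinite-window detector. We need neither. One information-combining inequality, proved by hand, bounds the potential at every fixed point, and threshold saturation follows from monotonicity and a telescoping sum. The argument also gives an explicit sufficient coupling width for density evolution and allows the window radius to stay fixed.
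\end{abstract}

\section{Introduction}

Kasai~\cite{KasaiMarkov} proved that spatially coupled MacKay--Neal (MN) codes of degrees $(\ell,3,3)$, $\ell\geq4$, can be decoded iteratively on symmetric Markov noise whenever their design rate is below capacity. That proof reduces the problem to binary-input memoryless symmetric (BMS) channels, where it relies on a computer-assisted theorem~\cite{KasaiBMS}. We prove the same result directly. The only facts we import are textbook properties of BMS laws.

\subsection{Historical background}

MN codes are sparse-graph codes with one punctured class of variables~\cite{MacKay1999}. Their spatially coupled version~\cite{KasaiSakaniwa2011} was shown to reach capacity at degrees $(\ell,3,3)$ on the erasure channel~\cite{OkazakiKasai2014}, and the symmetric information rate on erasure channels with memory~\cite{Fukushima2015}. For BMS channels, the required positivity of a potential at fixed points was established in~\cite{KasaiBMS}, by a division into analytic regions together with interval certificates for each $4\leq\ell\leq32$. The uncoupled ensemble has an analytic capacity proof under optimal decoding on BMS channels~\cite{KasaiMAP}; it counts codewords and does not treat iterative decoding.

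Threshold saturation was proved for erasures in~\cite{KRU2011} and for BMS channels in~\cite{KRU2013}. The potential proofs~\cite{Yedla2012,Kumar2014} shift a one-sided profile and bound a second derivative, and both~\cite{KasaiBMS} and~\cite{KasaiMarkov} follow this method. For scalar recursions, Kudekar, Richardson, and Urbanke~\cite{KRU2015} instead read the uncoupled potential off a spatial fixed point. We use that viewpoint for density-valued messages. Density evolution (DE) with a windowed BCJR detector~\cite{BCJR1974} goes back to~\cite{Kavcic2003}.

\subsection{Channel and result}

\begin{definition}[Symmetric Markov noise]\label{def:channel}
Fix $0<p<1/2$. The noise $(E_i)$ is a stationary binary Markov chain that leaves either state with probability $p$, and it is independent of the input $(X_i)$. The receiver knows $p$ and sees $Y_i=X_i\oplus E_i$.
\end{definition}

Write $X^n=(X_1,\ldots,X_n)$ and let $h_2$ be the binary entropy in bits. Since $H(E^n)=1+(n-1)h_2(p)$, independent fair inputs give
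\begin{equation}\label{eq:capacity}
 C_n:=\frac1nI(X^n;Y^n)=\Bigl(1-\frac1n\Bigr)C,\qquad C:=1-h_2(p).
\end{equation}
The limit $C$ is the channel capacity.

\begin{theorem}[Finite-code capacity criterion]\label{thm:main}
Consider the channel of Definition~\ref{def:channel}, and let $\ell\geq4$ be an integer with $R:=3/\ell<C$. There is a sequence of deterministic codes in the terminated, uniformly smoothed $(\ell,3,3)$-MN ensembles of Section~\ref{sec:codes}, possibly depending on $p$, with the following properties. The actual transmitted rate tends to $R$. Under matched finite-window BCJR detection and sum-product decoding, the information-bit error, averaged over uniform messages, noise, and fair tie-breaking, tends to zero.

One can choose the coupling width, chain length, iteration count, window radius, and section size successively. Any fixed integer $W>R/(C-R)$ can serve as the radius for the whole sequence.
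\end{theorem}

Apart from its last sentence, this is \cite[Theorem~1.2]{KasaiMarkov}.

\subsection{Proof outline and relation to the BMS reduction}

A window detector is at least as good as a detector confined to a shorter block around the root. We therefore fix one block length $n$ with $C_n>R$ and analyze only that block detector. The proof then has three steps. First, Section~\ref{sec:combining} proves an inequality for $\ell$ independent observations of a single bit. Second, Section~\ref{sec:gap} combines it with the entropy chain rule to show that the potential $U$ satisfies
\[
 U\geq\tfrac2{75}(C_n-R)\quad\text{at every nonperfect fixed point.}
\]
Third, Section~\ref{sec:coupling} shows that a chain of coupling width $w$ can stall only at a fixed point with $U\leq6/w$. Section~\ref{sec:codes} passes to finite codes.

The first two steps replace the BMS positivity theorem and its certificates, as well as the transfer of that theorem to Markov noise. The block comparison and the third step replace the posterior contraction, the infinite-window limits, the mixed-derivative bound, and the second-order shift estimate. From~\cite{KasaiMarkov,KasaiBMS} we keep the potential, the Bhattacharyya argument that isolates the perfect point, and the plan of Section~\ref{sec:codes}, including the use of an auxiliary channel to bound the rate. Everything we need about them is proved below.

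\section{Preliminaries}\label{sec:prelim}

A BMS law $d$ is the distribution of a reliability $V\in[0,1]$: the receiver learns $V$ and sees the bit through a binary symmetric channel (BSC) with crossover probability $(1-V)/2$. Its bit error is $\E(1-V)/2$. Put
\[
 H(d)=\E h_2\Bigl(\frac{1-V}2\Bigr),\quad Z(d)=\E\sqrt{1-V^2},\quad
 \mu_k(d)=\E V^{2k},\quad \mb_k(d)=1-\mu_k(d).
\]
Thus $\mu_1^k\leq\mu_k\leq\mu_1$ for $k\geq1$. The laws $\Delta_0$ and $\Delta_\infty$ have $V=0$ and $V=1$. The variable convolution $a\star b$ describes two conditionally independent observations of one bit. The check convolution $a\cc b$ multiplies independent reliabilities, so $\mu_k(a\cc b)=\mu_k(a)\mu_k(b)$. We write $a\preceq b$ if $b$ is a degraded version of $a$, and order pairs componentwise. Averages of laws are mixtures, and limits are weak limits.

\paragraph{Standard facts used.}
The following are in \cite[Chap.~4]{MCT} and \cite[Sec.~II]{Kumar2014}. Both convolutions are continuous and preserve $\preceq$. The relation $a\preceq b$ is equivalent to $\E_a\varphi(V)\geq\E_b\varphi(V)$ for all continuous nondecreasing convex $\varphi$. Hence degradation increases each $\mb_k$, the order passes to mixtures and limits, and monotone sequences converge because their moments do. Moreover,
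\begin{gather}
 H(a\star b)+H(a\cc b)=H(a)+H(b),\label{eq:duality}\\
 H(d)=\sum_{k\geq1}\gamma_k\mb_k(d),\qquad
 \gamma_k=\frac{\gamma}{k(2k-1)},\quad \gamma=\frac1{2\ln2}>0.721,\quad\sum_k\gamma_k=1,\label{eq:series}\\
 Z(a\star b)=Z(a)Z(b),\qquad Z(a\cc b)\leq Z(a)+Z(b),\qquad Z(d)^2\leq\mb_1(d).\label{eq:Z}
\end{gather}
Combining \eqref{eq:duality} and \eqref{eq:series} gives the formula we use most:
\begin{equation}\label{eq:product}
 H(a\star b)=\sum_k\gamma_k\mb_k(a)\mb_k(b)=H(a)-\sum_k\gamma_k\mb_k(a)\mu_k(b).
\end{equation}

\begin{definition}[Helpers and detectors]\label{def:helpers}
Let the inputs be independent and fair. A helper is a BMS observation of one input bit, with its own independent noise. Give each bit one helper $\Lambda_i$ of law $d$, and put $h_n(d)=H(X^n\mid Y^n,\Lambda^n)/n$. Let $e_n(d)$ be the average over $1\leq i\leq n$ of the law of the channel from $X_i$ to $Y^n$ and the other $n-1$ helpers. Let $\win(d)$ be the law of this channel for the middle bit of a block of length $2W+1$.
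\end{definition}

Suppose $O$ consists of $Y^n$ and any finite family of helpers. Flipping $X_i$, $Y_i$, and the helper outputs at $i$ preserves the joint distribution. The channel from $X_i$ to $O$ is therefore BMS; call its law $c$. If $\Lambda$ is one more helper of $X_i$, of law $d$, the chain rule starting with $X_i$ gives
\begin{equation}\label{eq:onehelper}
 H(X^n\mid O,\Lambda)=H(c\star d)+H(X^n\mid O,X_i).
\end{equation}
The last term does not depend on $d$.

\begin{lemma}[Block comparison]\label{lem:block}
The map $e_n$ is order preserving and continuous. If $W\geq n-1$, then $\win(d)\preceq e_n(d)$ for every $d$.
\end{lemma}
\begin{proof}
Degrading the helpers degrades the experiment. Given the helper reliabilities, the experiment has finitely many outcomes. Their joint probabilities $P_0,P_1$ with $X_i=0,1$ are polynomials in those reliabilities. For continuous $\varphi$, each term $(P_0+P_1)\varphi(|P_0-P_1|/(P_0+P_1))$ of $\E\varphi(V)$ is then continuous in them, with value zero where $P_0+P_1=0$. Integrating over the reliabilities proves continuity of $e_n$.

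For each $i\leq n$, the window contains a block of length $n$ in which the root has position $i$. Discard all observations outside that block, use stationarity, and average over $i$.
\end{proof}

\section{The one inequality needed for positivity}\label{sec:combining}

For a BMS law $q$ and $j\geq2$, define
\begin{equation}\label{eq:G}
 G_j(q)=1-jH(q^{\star(j-1)})+(j-1)H(q^{\star j}).
\end{equation}
This is the dual total correlation~\cite{Han1978} of $j$ observations of a fair bit. We bound it below by first moments. By \eqref{eq:product},
\begin{align}
 G_{j+1}(q)-G_j(q)
 &=j\sum_k\gamma_k\mu_k(q)\bigl[\mu_k(q^{\star j})-\mu_k(q^{\star(j-1)})\bigr]\nonumber\\
 &\geq j\gamma\,\mu_1(q)\bigl[\mu_1(q^{\star j})-\mu_1(q^{\star(j-1)})\bigr],\label{eq:increment}
\end{align}
since every term is nonnegative. This increment will handle all degrees above four. For degree four we compare $q$ with a BSC.

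\subsection{Reduction to a BSC}

\begin{lemma}[Moment gains]\label{lem:moments}
Put $\psi_k(z)=\E_z[V^{2k-2}(1-V^2)^2]$. For all BMS laws $x,z$ and $k\geq1$,
\begin{align}
 \mu_1(x\star z)-\mu_1(z)&=\sum_{j\geq1}\mu_j(x)\psi_j(z)\leq\mu_1(x)\mb_1(z),\label{eq:first}\\
 \gamma_k[\mu_k(x\star z)-\mu_k(z)]&\geq\frac\gamma2\,\mu_1(x)\psi_k(z).\label{eq:higher}
\end{align}
\end{lemma}
\begin{proof}
By averaging, we may take $x,z$ to have constant reliabilities $s,t$. The case $t=1$ is trivial. For $t<1$, put $\sigma=s(1-t^2)/2$ and $\pi_\pm=(1\pm st)/2$. By Bayes' rule, with probability $\pi_\pm$ the combined reliability is the absolute value of
\[
 \frac{t\pm s}{1\pm st}=t\pm\frac{\sigma}{\pi_\pm}.
\]
Its mean square is $t^2+s^2(1-t^2)^2/(1-s^2t^2)$. Expanding the geometric series gives the equality in \eqref{eq:first}. The inequality follows from $\mu_j\leq\mu_1$ and $\sum_j\psi_j=\mb_1$.

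The function $f(\xi)=(t+\xi)^{2k}-t^{2k}$ is convex with $f(0)=0$, so $\pi f(\xi/\pi)\geq f(\xi)$ for $0<\pi\leq1$. Hence
\[
 \mu_k(x\star z)-\mu_k(z)\geq f(\sigma)+f(-\sigma)\geq2\binom{2k}2t^{2k-2}\sigma^2
 =\frac{k(2k-1)}2\,s^2\psi_k(z).
\]
Multiplying by $\gamma_k$ gives \eqref{eq:higher}.
\end{proof}

Roozbehani and Polyanskiy~\cite{RP2019} showed that the BSC and the erasure channel are extreme in the less-noisy order among BMS laws with given $\mu_1$. The next lemma is a comparison of the same kind, for a difference of two functionals.

\begin{lemma}[BSC comparison]\label{lem:compare}
Let $m=\mu_1(q)$, and let $\beta$ be the BSC with $\mu_1(\beta)=m$. Then
\[
 G_4(q)-2\gamma m\,\mu_1(q^{\star3})\geq G_4(\beta)-2\gamma m\,\mu_1(\beta^{\star3}).
\]
\end{lemma}
\begin{proof}
For $x_1,\ldots,x_4\in\{q,\beta\}$, let $\hat x_i$ be the variable convolution of the three laws other than $x_i$. The symmetric function
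\[
 K=1+3H(x_1\star x_2\star x_3\star x_4)-\sum_{i=1}^4\Bigl[H(\hat x_i)+\frac\gamma2\,m\,\mu_1(\hat x_i)\Bigr]
\]
equals the left side when all arguments are $q$, and the right side when all are $\beta$. For $i\geq2$, let $z_i$ be the convolution of the two laws other than $x_1,x_i$. Then $\hat x_i=x_1\star z_i$, and the full convolution is $x_1\star(x_i\star z_i)$. By \eqref{eq:product} and \eqref{eq:first}, up to terms that do not involve $x_1$, $K$ equals
\[
 \sum_{i=2}^4\sum_k\mu_k(x_1)\Bigl\{\gamma_k[\mu_k(x_i\star z_i)-\mu_k(z_i)]-\frac\gamma2\,m\,\psi_k(z_i)\Bigr\}.
\]
Each brace is nonnegative by \eqref{eq:higher}, and $\mu_k(q)\geq m^k=\mu_k(\beta)$. Changing one argument from $q$ to $\beta$ therefore cannot increase $K$. Do this four times.
\end{proof}

\begin{lemma}[Three BSC observations]\label{lem:bsc}
Let $\beta$ be a BSC with $\mu_1(\beta)=m$, and put $r_j=\mu_1(\beta^{\star j})$. Then
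\[
 r_2=\frac{2m}{1+m},\qquad r_3-r_2\geq\frac{m(1-m)}2,\qquad G_3(\beta)\geq mr_2.
\]
\end{lemma}
\begin{proof}
The value of $r_2$ follows from \eqref{eq:first}. So does $r_3-r_2\geq m\psi_1(\beta^{\star2})$, and $\beta^{\star2}$ has mass at least $(1-m)/2$ at $V=0$.

Let $S_1,S_2,S_3$ be three BSC outputs for one fair bit. The noise entropies cancel in \eqref{eq:G}, leaving $G_3(\beta)=3H(S_1,S_2)-2H(S_1,S_2,S_3)$. The pair has two outcomes of probability $(1+m)/4$ and two of probability $(1-m)/4$. The triple has two of probability $(1+3m)/8$ and six of probability $(1-m)/8$. Thus $G_3(\beta)-mr_2$ equals
\[
 F(m)=\tfrac12(1+3m)\log_2(1+3m)-\tfrac32(1+m)\log_2(1+m)-\frac{2m^2}{1+m},
\]
and
\[
 F'(m)=\frac32\log_2\frac{1+3m}{1+m}-2+\frac2{(1+m)^2},\qquad
 F''(m)=\frac{6\gamma(1+m)^2-4(1+3m)}{(1+m)^3(1+3m)}.
\]
Both $F$ and $F'$ vanish at $0$ and at $1$. The numerator of $F''$ is a convex quadratic, so $[0,1]$ splits into three consecutive intervals on which $F$ is convex, concave, and convex. On the outer two, $F$ lies above its zero tangent at the endpoint. On the middle one it lies above a nonnegative chord. Hence $F\geq0$.
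\end{proof}

\subsection{All degrees}

\begin{theorem}[Combining inequality]\label{thm:combining}
For every BMS law $q$ and every integer $\ell\geq4$,
\[
 G_\ell(q)\geq\mu_1(q^{\star(\ell-1)})^{5/3}\,\mu_1(q)^{2/3}.
\]
\end{theorem}
\begin{proof}
Put $m_j=\mu_1(q^{\star j})$ and $m=m_1$. Both sides vanish if $m=0$. Otherwise, with $u_j=m_j/\sqrt m$, the claim is
\begin{equation}\label{eq:normalized}
 m^{-3/2}G_\ell(q)\geq u_{\ell-1}^{5/3}.
\end{equation}
Iterating the inequality in \eqref{eq:first} gives $m_j\leq1-(1-m)^j\leq jm$.

Let $\ell=4$, and take $\beta$ and $r_j$ as above. By Lemma~\ref{lem:bsc},
\[
 m_3-r_2\leq\frac{1-m}{1+m}-(1-m)^3=m(1-m)\,\frac{1+m-m^2}{1+m}\leq2(r_3-r_2).
\]
Apply Lemma~\ref{lem:compare}, then \eqref{eq:increment} for $\beta$ with $j=3$, then $G_3(\beta)\geq mr_2$. With $\lambda=5\gamma/2>1.8025$, this gives
\[
 \frac{G_4(q)}m\geq r_2+3\gamma(r_3-r_2)+2\gamma(m_3-r_3)\geq r_2+\lambda(m_3-r_2).
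\]
The last expression decreases in $r_2$. We have $r_2\leq\sqrt m$. We also have $r_2\leq\mu_1(q\star\beta)\leq m_2\leq m_3$, by \eqref{eq:first} and $\mu_k(\beta)\leq\mu_k(q)$. Therefore
\[
 m^{-3/2}G_4(q)\geq\max\{u_3,\ 1+\lambda(u_3-1)\}.
\]
The maximum is at least $u_3^{5/3}$ whenever $u_3\leq5/4$. This is clear on $[0,1]$. On $[1,5/4]$ it follows from convexity and $(5/4)^{5/3}<1.4506<1+\lambda/4$. Finally, $u_3\leq\sqrt m\,(3-3m+m^2)$. On $[0,1]$ this bound is largest at the root $m_*\in(0.44,4/9)$ of $5m^2-9m+3$, where it equals $\sqrt{m_*}\,(12-6m_*)/5<\frac23\cdot1.872<5/4$. This proves \eqref{eq:normalized} for $\ell=4$.

For $j\geq4$ we have $u_{j-1}\leq u_j$, $u_j^2\leq m_j/m\leq j$, and $\gamma j^{2/3}>5/3$. By \eqref{eq:increment},
\[
 u_j^{5/3}-u_{j-1}^{5/3}\leq\tfrac53j^{1/3}(u_j-u_{j-1})
 \leq j\gamma(u_j-u_{j-1})\leq m^{-3/2}[G_{j+1}(q)-G_j(q)].
\]
Induction completes the proof.
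\end{proof}

\section{Fixed points and potential}\label{sec:gap}

Fix $\ell\geq4$, $R=3/\ell$, and a block length $n$. Let $x=(a,b)$ be the laws sent to a check by punctured and transmitted variables. The check returns $q_1,q_2$, and $v$ describes the parity of all six inputs:
\[
 q_1=a^{\cc2}\cc b^{\cc3},\qquad q_2=a^{\cc3}\cc b^{\cc2},\qquad v=a\cc q_1=b\cc q_2.
\]
For incoming check laws $y=(y_1,y_2)$, the check and variable updates are
\begin{equation}\label{eq:maps}
 \mathsf g(x)=(q_1,q_2),\qquad
 \mathsf f(y)=\bigl(y_1^{\star(\ell-1)},\ e_n(y_2^{\star3})\star y_2^{\star2}\bigr).
\end{equation}
Both are continuous and order preserving. A fixed point is a solution of $x=\mathsf f(\mathsf g(x))$; the perfect one is $\perfect=(\Delta_\infty,\Delta_\infty)$. We use the finite-block potential of~\cite{KasaiMarkov},
\begin{equation}\label{eq:potential}
 \begin{gathered}
 U(x)=\mathcal Q(x)-\mathcal P(\mathsf g(x)),\\
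 \mathcal Q(x)=3H(q_1)+3H(q_2)-5H(v),\qquad
 \mathcal P(y)=RH(y_1^{\star\ell})+h_n(y_2^{\star3}).
 \end{gathered}
\end{equation}

We regard a helper of law $y_2^{\star3}$ as three separate helpers of law $y_2$. Remove one of the three at position $i$, and let $b_i(y)$ be the law of the channel from $X_i$ to $Y^n$ and the remaining $3n-1$ helpers. By Definition~\ref{def:helpers}, the second component of $\mathsf f$ is
\begin{equation}\label{eq:leaveone}
 \mathsf f_2(y)=\frac1n\sum_{i=1}^nb_i(y).
\end{equation}

\begin{theorem}[Explicit potential gap]\label{thm:gap}
Every fixed point satisfies $U(x)\geq(C_n-R)\,\mb_1(q_2)$. If $C_n>R$, every fixed point other than $\perfect$ satisfies $U(x)\geq\frac2{75}(C_n-R)$.
\end{theorem}
\begin{proof}
We bound $h_n(q_2^{\star3})$ by revealing its $3n$ helpers in two stages. First reveal one helper $\Lambda_i$ of each bit. Let $c_i$ be the law of the channel from $X_i$ to $(Y^n,X^{i-1})$; it is BMS because the earlier bits are perfect helpers. The chain rule gives $\sum_i\sum_k\gamma_k\mu_k(c_i)=\sum_i[1-H(c_i)]=nC_n$. The chain rule again, with \eqref{eq:product} and $\mb_k\geq\mb_1$, gives
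\begin{align*}
 H(X^n\mid Y^n,\Lambda^n)\leq\sum_iH(q_2\star c_i)
 &=nH(q_2)-\sum_{i,k}\gamma_k\mb_k(q_2)\mu_k(c_i)\\
 &\leq nH(q_2)-nC_n\mb_1(q_2).
\end{align*}
This is a form of the strong data-processing inequality~\cite{AG1976}.

Now reveal the other $2n$ helpers one at a time. By \eqref{eq:onehelper}, a helper of $X_i$ lowers the entropy by $H(c)-H(c\star q_2)$, where $c$ is the current law for $X_i$. This quantity grows under degradation of $c$, by \eqref{eq:product}, and $c\succeq b_i(\mathsf g(x))$. At a fixed point the average in \eqref{eq:leaveone} is $b$. The total decrease is therefore at least $2n[H(b)-H(b\star q_2)]$, which equals $2n[H(v)-H(q_2)]$ by \eqref{eq:duality}. Hence
\[
 h_n(q_2^{\star3})\leq3H(q_2)-2H(v)-C_n\mb_1(q_2).
\]
Since $a=q_1^{\star(\ell-1)}$, duality also gives $H(v)-H(q_1)=H(q_1^{\star(\ell-1)})-H(q_1^{\star\ell})$. Substitute into \eqref{eq:potential} and use $3=R\ell$:
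\[
 U(x)\geq C_n\mb_1(q_2)-3[H(v)-H(q_1)]-RH(q_1^{\star\ell})
 =C_n\mb_1(q_2)-R[1-G_\ell(q_1)].
\]
The first assertion follows, because Theorem~\ref{thm:combining} gives
\[
 G_\ell(q_1)\geq\mu_1(a)^{5/3}\bigl[\mu_1(a)^2\mu_1(b)^3\bigr]^{2/3}=\mu_1(a)^3\mu_1(b)^2=\mu_1(q_2).
\]

For the second, let $z=\max\{Z(q_1),Z(q_2)\}$. By \eqref{eq:Z} and \eqref{eq:maps}, $Z(a),Z(b)\leq z^2$ and so $z\leq5z^2$. If $x\ne\perfect$, then $z>0$, and hence $z\geq1/5$. Also $\mu_1(q_1)\geq\mu_1(q_2)^{3/2}$, so $\mb_1(q_1)\leq\frac32\mb_1(q_2)$. Thus $\frac1{25}\leq z^2\leq\frac32\mb_1(q_2)$.
\end{proof}

\section{Threshold saturation}\label{sec:coupling}

Consider $L$ active sections and coupling width $w$. Let $o_i$ be the pair of laws leaving variable section $i$, with $o_i=\perfect$ at all times for $i\notin[1,L]$. Coupled DE starts from $o_i=(\Delta_0,\Delta_0)$ on $[1,L]$ and iterates
\begin{equation}\label{eq:coupled}
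 x_j=\frac1w\sum_{k=0}^{w-1}o_{j-k},\qquad
 y_i=\frac1w\sum_{k=0}^{w-1}\mathsf g(x_{i+k}),\qquad
 o_i'=\mathsf f^{\mathrm{win}}_W(y_i)\quad(1\leq i\leq L).
\end{equation}
Here $\mathsf f^{\mathrm{win}}_W$ is $\mathsf f$ with $\win$ in place of $e_n$. The decisions in section $i$ have laws $y_{i,1}^{\star\ell}$ and $\win(y_{i,2}^{\star3})\star y_{i,2}^{\star3}$.

For pairs of laws, define
\[
 \langle(a,b),(c,d)\rangle=3H(a\star c)+3H(b\star d),
\]
and extend this bilinearly to differences. If $y\preceq y'$, then \eqref{eq:product} shows that $\langle x,y'-y\rangle$ is zero at $x=\perfect$ and is nondecreasing under degradation of $x$.

\begin{lemma}[Ordered increments]\label{lem:increments}
If $x\preceq x'$ and $y\preceq y'$, then
\[
 \mathcal Q(x')-\mathcal Q(x)\leq\langle x',\mathsf g(x')-\mathsf g(x)\rangle,\qquad
 \mathcal P(y')-\mathcal P(y)\geq\langle\mathsf f(y),y'-y\rangle.
\]
\end{lemma}
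\begin{proof}
Fix $k$ and put $s=\mu_k(a)$, $t=\mu_k(b)$. Then $\mb_k(q_1)$ and $\mb_k(q_2)$ equal $\phi_1=1-s^2t^3$ and $\phi_2=1-s^3t^2$. The coefficient of $\gamma_k$ in $\mathcal Q$ is $3\phi_1+3\phi_2-5(1-s^3t^3)$, whose differential is
\[
 3(1-s)\,\dd\phi_1+3(1-t)\,\dd\phi_2.
\]
Along the segment from $x$ to $x'$, all of $1-s$, $1-t$, $\phi_1$, $\phi_2$ are nondecreasing. Bound $1-s$ and $1-t$ by their final values, integrate, and sum over $k$. This proves the first inequality.

In $nh_n(y_2^{\star3})$, degrade the $3n$ helpers from $y_2$ to $y_2'$ one at a time. By \eqref{eq:onehelper}, a step at position $i$ raises the entropy by $H(c\star y_2')-H(c\star y_2)$ for some $c\succeq b_i(y)$. By \eqref{eq:product}, this is at least its value at $c=b_i(y)$. Summing and using \eqref{eq:leaveone} gives
\[
 h_n\bigl((y_2')^{\star3}\bigr)-h_n(y_2^{\star3})\geq3\bigl[H(\mathsf f_2(y)\star y_2')-H(\mathsf f_2(y)\star y_2)\bigr].
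\]
Likewise, degrading the $\ell$ factors of $y_1^{\star\ell}$ one at a time gives $\ell$ steps with $c\succeq y_1^{\star(\ell-1)}$. Since $R\ell=3$, the second inequality follows.
\end{proof}

\begin{theorem}[Threshold saturation]\label{thm:saturation}
Let $\ell\geq4$, $C_n>R$, and $w>225/(C_n-R)$. For every finite $L$, the bit errors of both variable types under \eqref{eq:coupled} tend to zero with the iteration count, uniformly over $W\geq n-1$.
\end{theorem}
\begin{proof}
In \eqref{eq:coupled}, replace $\mathsf f^{\mathrm{win}}_W$ by $\mathsf f$ and make every section $i\geq1$ active. By Lemma~\ref{lem:block} and induction, this degrades every message at every iteration. The new system does not depend on $W$, and it suffices to show that its messages tend to $\perfect$.

By monotonicity, its iterates improve with time and satisfy $o_i\preceq o_{i+1}$. By continuity they converge to a profile, still written $(o_i,x_i,y_i)$, that is ordered in $i$ and has $o_i=\mathsf f(y_i)$ for $i\geq1$. As $i\to\infty$, both $o_i$ and $x_i$ tend to a pair $x_*$, and $y_i$ tends to $y_*=\mathsf g(x_*)$. Thus $x_*$ is a fixed point.

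Put $\delta_j=\mathsf g(x_{j+1})-\mathsf g(x_j)$, so that $y_{i+1}-y_i=\frac1w\sum_{k=0}^{w-1}\delta_{i+k}$. We have $x_0=\perfect$, $\mathcal Q(\perfect)=0$, and $0\leq\mathcal P(y_i)\leq\mathcal P(y_*)$, and $\mathcal Q$ is continuous. Summing Lemma~\ref{lem:increments} along the profile therefore gives
\[
 \mathcal Q(x_*)\leq\sum_{j\geq0}\langle x_{j+1},\delta_j\rangle,\qquad
 \mathcal P(y_*)\geq\sum_{i\geq1}\langle o_i,y_{i+1}-y_i\rangle=\sum_{j\geq0}\langle x_j,\delta_j\rangle.
\]
The equality collects the terms with $i+k=j$ and uses $o_i=\perfect$ for $i\leq0$. All terms are nonnegative, and each series is at most
\[
 \sum_{j\geq0}\langle(\Delta_0,\Delta_0),\delta_j\rangle=\langle(\Delta_0,\Delta_0),y_*\rangle\leq6.
\]
Subtract, and use $x_{j+1}-x_j=(o_{j+1}-o_{j+1-w})/w$:
\[
 U(x_*)\leq\frac1w\sum_{j\geq0}\langle o_{j+1}-o_{j+1-w},\delta_j\rangle
 \leq\frac1w\sum_{j\geq0}\langle(\Delta_0,\Delta_0),\delta_j\rangle
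 \leq\frac6w<\frac2{75}(C_n-R).
\]
Theorem~\ref{thm:gap} forces $x_*=\perfect$. Since $o_i\preceq x_*$ for all $i$, the whole profile is perfect.
\end{proof}

\section{Finite codes and actual rate}\label{sec:codes}

The ensemble and decoder are those of~\cite[Sec.~6]{KasaiMarkov}. A section has $RM$ punctured variables of degree $\ell$, $M$ transmitted variables of degree three, and $M$ checks with three sockets of each type. We take $M$ such that $RM$ and $3M/w$ are integers. In every section, the sockets of each type on each side are split independently and uniformly into $w$ equal groups, labelled $0,\ldots,w-1$. Group $k$ of variable section $i$ is matched uniformly to group $k$ of check section $i+k$. All variables outside sections $1,\ldots,L$ are shortened to zero, which leaves at most $(L+w-1)M$ nontrivial checks. The $N=LM$ transmitted bits are sent section by section over a single noise trajectory. The order within each section is an independent uniform permutation, which belongs to the code.

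The decoder runs $t$ parallel sum-product iterations from uninformative messages. At each iteration, the channel message of a transmitted bit is recomputed by the matched BCJR algorithm from the outputs within distance $W$, using the stationary noise law on that window. Each other bit in the window has the prior formed from its three incoming check messages, and the root has a uniform prior. Windows are truncated only at the two ends of the transmission. Decisions combine all incoming messages, and ties are broken by fair coins.

Each bit's error probability is the same for all codewords. Indeed, fix the noise and compare any solution of the parity checks with the zero word. By induction, each log-likelihood ratio changes sign exactly when its variable equals one. This is immediate at checks and variables. The detector uses the prior $\nu_i$ of a bit only through the function $\epsilon\mapsto\nu_i(Y_i\oplus\epsilon)$ of the noise value, and this function is unchanged.

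\begin{lemma}[Finite-code density-evolution limit]\label{lem:finite}
Fix $p,\ell,L,w,W,t$. As $M\to\infty$, the ensemble-average bit error of either variable type converges to the section average of the errors given by \eqref{eq:coupled}.
\end{lemma}
\begin{proof}
We follow the neighborhood argument of~\cite{Kavcic2003,KasaiMarkov}. Send the zero word, choose a uniform active variable of the given type, and explore everything on which its decision depends. A check leads to its five other neighbors, and an active variable leads to its other checks. A transmitted variable that uses its detector also leads to the other bits in its window, and from each of them to its three checks. At most $D$ nodes are explored, with $D$ independent of $M$.

Reveal offsets, socket partners, and physical positions only when needed. Each is drawn without replacement from a pool of size proportional to $M$. The offsets are thus within $O(1/M)$ in total variation of independent uniform ones. With probability $1-O(M^{-1/2})$, no node is reached twice, every window lies inside its section, and distinct windows are at distance at least $\sqrt M$.

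The noise is independent of this exploration. Given the noise up to time $i$, the bit $E_{i+k}$ is within $(1-2p)^k$ of uniform. By the Markov property, the noise in the separated windows can be replaced by independent stationary segments, at total-variation cost at most $D(1-2p)^{\sqrt M}$.

After these replacements, the messages entering any node or window are independent of one another and of the noise in that window. By the symmetry above, a detector with incoming helpers of law $d$ produces a message of law $\win(d)$. Induction from the leaves gives \eqref{eq:coupled}. All approximation errors vanish as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0<\varepsilon<1/4$. Introduce an auxiliary symmetric Markov channel of capacity $C'=R+\varepsilon<1$, with its own matched decoder. For each of the two channels, take the least block length $n$ whose information \eqref{eq:capacity} exceeds $R$. For the given channel, $W\geq n-1$ is then equivalent to $W>R/(C-R)$.

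Choose $w$ so that Theorem~\ref{thm:saturation} applies to both channels, and then $L\geq w/\varepsilon$. Choose $t$ so that all DE errors on both channels are below $\varepsilon/4$ for all admissible radii. Choose any admissible radius for each decoder, and finally take $M$ large. Let $P_{\mathrm u},P_{\mathrm x}$ be the average punctured- and transmitted-bit errors on the given channel, and $P'_{\mathrm x}$ the transmitted-bit error on the auxiliary one. By Lemma~\ref{lem:finite}, the ensemble mean of $P_{\mathrm u}+P_{\mathrm x}+P'_{\mathrm x}$ is below $\varepsilon$. Fix a realization for which this sum is below $\varepsilon$.

Write its parity checks as $A\mathbf u+B\mathbf x=0$, with $\mathbf u$ punctured and $\mathbf x$ transmitted. Let $\kappa$ be the dimension of the projection of the solution space onto $\mathbf x$. Counting variables and checks gives
\[
 \kappa\geq RN-(w-1)M-\dim\ker A.
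\]
Suppose $\mathbf u\in\ker A$ has $\mathbf u_i=1$. The words $(0,0)$ and $(\mathbf u,0)$ produce the same output law, so their error probabilities at this bit sum to one. These probabilities are equal, so both are $1/2$. Hence $\ker A$ is supported on at most $2RNP_{\mathrm u}\leq2\varepsilon N$ coordinates, and $\kappa/N\geq R-3\varepsilon$.

For the upper bound, send a uniform word $\mathbf X$ of the projected code over the auxiliary channel, with output $\mathbf Y'$. Fano's inequality for each bit and concavity of $h_2$ give
\[
 \kappa=I(\mathbf X;\mathbf Y')+H(\mathbf X\mid\mathbf Y')\leq NC'+Nh_2(P'_{\mathrm x})\leq N[R+\varepsilon+h_2(\varepsilon)].
\]
Here $I(\mathbf X;\mathbf Y')\leq NC'$ because the noise entropy is at least $N(1-C')$.

Encode the message on an information set of $\kappa$ transmitted coordinates, and extend it linearly to a solution of the checks. Since bit errors do not depend on the codeword, the average information-bit error is at most $NP_{\mathrm x}/\kappa$. Letting $\varepsilon\to0$ gives rate tending to $R$ and error tending to zero.
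\end{proof}

\section{Conclusion and extensions}\label{sec:extensions}

The capacity criterion rests on two estimates for a stalled chain: the lower bound $U\geq\frac2{75}(C_n-R)$ of Theorem~\ref{thm:gap} and the upper bound $U\leq6/w$ in Theorem~\ref{thm:saturation}. Neither uses the Markov property. The channel enters them only through the symmetry behind \eqref{eq:onehelper}, Lemma~\ref{lem:block}, and the number $C_n$.

Consequently, the DE statement of Theorem~\ref{thm:saturation} holds for every stationary binary additive noise and every $n$ with $C_n=1-H(E^n)/n>R$. It also holds for a BMS channel of law $c$ with $1-H(c)>R$: take $n=1$, $e_1(d)=c$, and $h_1(d)=H(c\star d)$. This gives a proof without certificates of the DE convergence in~\cite[Theorem~1.1]{KasaiBMS}, for all $\ell\geq4$ and all $w>225/(1-H(c)-R)$. Passing to finite codes for other additive noise needs asymptotic independence of distant windows, as used in Lemma~\ref{lem:finite}.

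We have not optimized the constant $225$, and the proof gives no bound on the iteration count or section size. The exponents in Theorem~\ref{thm:combining} are matched to checks with three sockets of each type; other degree families are not treated here.

\end{document}
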